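\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{conclusion}[theorem]{Conclusion}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\eps}{\varepsilon}

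\title{The price of downside risk bounds at all dates in the Black--Scholes market:
the sharp factor $e$ for tail levels up to 10\%}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Black--Scholes market with deterministic coefficients we study the least capital with which an adapted strategy with non-negative wealth can respect given bounds on the lower quantiles of wealth at every date, and deliver given distributions of consumption and terminal wealth. We compare it with the price of the American claim that pays, at each date, the cheapest random variable meeting the requirements of that date alone. If the intermediate bounds concern quantiles up to a level $\alpha\le 0.1$, this price exceeds the least capital by a factor of at most $e$, for all horizons, dates and bounds. The constant $e$ is best possible for every such $\alpha$, already for Value-at-Risk bounds at finitely many dates. For general $\alpha<1$ the best constant is of order $1/(1-\alpha)$. For a random market price of risk no constant exists. For $\alpha\le1/2$ we show that a uniform Expected Shortfall bound costs the same as an explicit Value-at-Risk bound, up to absolute constants, and we evaluate both costs as capacities, up to constants depending on $\alpha$.
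\end{abstract}

\section{Introduction}\label{sec:1}

We consider a fund which has to show, at every date of an investment period $[0,T]$, that its wealth exceeds a prescribed level with high probability. The level may reflect a guaranteed return or a schedule of payments to customers. The first question for such a fund, prior to any maximization of utility, is how much capital the requirement takes.

Kl\"uppelberg and Pergamenchtchikov \cite{KP} introduced bounds of this kind, uniform in time, for the Value-at-Risk (VaR) and the Expected Shortfall (ES). They solve Merton's problem under these bounds in several parameter regimes, for deterministic portfolio weights and consumption rates. Wealth is then lognormal, and its quantiles are known at all dates. For a general adapted strategy they are not. Chouaf and Pergamenchtchikov \cite{CP} identify this as the main difficulty; they admit random strategies, but replace the VaR by a random, pathwise modification.

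For a single date the difficulty has a classical remedy. Dybvig \cite{Dy} showed that the cheapest payoff with a given distribution is the one which decreases with the state price density. This rearrangement principle underlies the quantile formulation of portfolio choice; see He and Zhou \cite{HZ}. For a VaR bound it leads to the digital payoffs of Kulldorff \cite{Ku} and F\"ollmer and Leukert \cite{FL}. Basak and Shapiro \cite{BS} add a utility function. B\'en\'ezet, Chassagneux and Yang \cite{BCY} treat several quantile constraints at one date.

For several dates the principle breaks down, because a wealth process that is rearranged date by date is in general no longer self-financing. Jiao, Klopfenstein and Tankov \cite{JKT} characterize the least capital under convex loss constraints at finitely many dates by dynamic programming, with one state variable for each remaining date. Bouveret and Picarelli \cite{BP} give a level-set characterization for constraints at several dates. Chen, Nguyen and Stadje \cite{CNS} maximize utility under finitely many VaR constraints. Briand, Elie and Hu \cite{BEH} treat running risk constraints by backward equations with a deterministic compensator. A different problem, in which one bounds the probability of succeeding at all dates jointly, is solved by Bouchard, Bouveret and Chassagneux \cite{BBC}. We know of no earlier estimate which determines the least capital under VaR bounds up to a factor independent of the number of dates.

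In this paper we prove that the rearrangement principle survives for arbitrarily many dates, at the cost of a universal factor. Solve the problem of each date separately, and regard the resulting payoffs as one American claim. Its superhedge meets all requirements. We show that, for tail levels $\alpha\le0.1$, no strategy with non-negative wealth meets them with less than $1/e$ of the price of this claim, and that $e$ cannot be improved. The theorem covers all lower quantiles simultaneously, together with the distributions of consumption and terminal wealth. A non-convex control problem with a continuum of constraints on the law is thereby reduced, up to the factor $e$ in the initial capital, to one optimal stopping problem for a geometric Brownian motion. We do not determine the exact optimizer.

The result depends on the coefficients being deterministic, as they are in \cite{KP}. We show that it fails, with any constant, for a random market price of risk with values in $\{0,1\}$.

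In a second step we compare the two risk measures. For $\alpha\le1/2$ a uniform ES bound costs, up to absolute constants, as much as a uniform VaR bound whose level is multiplied by an explicit function of time. Up to constants depending on $\alpha$, both costs are given by a deterministic linear programme. For a fund with constant payout rate this yields the exact order of the least capital as the rate approaches the maximal growth rate. Deterministic strategies miss this order by an unbounded factor, and so does the bound obtained from the most demanding single date.

Section~\ref{sec:2} contains the model, the controls and the risk measures. The problems and results are stated and discussed in Section~\ref{sec:3}. The proofs are given in Section~\ref{sec:4}, and two auxiliary lemmas in the Appendix.

\section{Formulating the Problem}\label{sec:2}

\subsection{The Model}

The market has a bond and $d$ stocks with prices
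\[
\dd S_0(t)=r_tS_0(t)\,\dd t,\qquad
\dd S_i(t)=S_i(t)\Big(\mu_i(t)\,\dd t+\sum_{j=1}^d\sigma_{ij}(t)\,\dd W_j(t)\Big),\qquad 0\le t\le T,
\]
where $S_0(0)=1$ and $W$ is a $d$-dimensional Brownian motion with augmented filtration $(\cF_t)$. The coefficients are deterministic and $\sigma_t$ is invertible. We put $\theta_t=\sigma_t^{-1}(\mu_t-r_t\one)$ and $\|\theta\|_t^2=\int_0^t|\theta_s|^2\dd s$, and assume that $0<\|\theta\|_t<\infty$ for $0<t\le T$. \emph{All amounts of money are expressed in units of the bond.} The state price density is
\[
\xi_t=\exp\Big(-\int_0^t\theta_s'\,\dd W_s-\tfrac12\|\theta\|_t^2\Big).
\]
Let $\Phi$, $\varphi$ and $z_a$ be the distribution function, the density and the $a$-quantile of the standard normal law. For $t>0$ and $0<a<1$ we set
\[
H_t(u)=\P(\xi_t\le u),\qquad U_t=1-H_t(\xi_t),\qquad
\beta_t(a)=\exp\big(-z_a\|\theta\|_t-\tfrac12\|\theta\|_t^2\big).
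\]
The variable $U_t$ is uniform on $(0,1)$ and ranks the states of the market from bad to good. We have $\{U_t\ge a\}=\{\xi_t\le\beta_t(a)\}$. By $\cT$ we denote the set of stopping times which take finitely many values, all in $(0,T]$.

\subsection{The Control Processes}

A control is a progressively measurable process $(\psi,c)$ with values in $\mathbb R^d\times[0,\infty)$ such that $\int_0^T(|\psi_t|^2+c_t)\,\dd t<\infty$ a.s. For an initial endowment $x\ge0$ it generates the wealth
\begin{equation}\label{2.1}
\dd X_t=\psi_t'(\theta_t\,\dd t+\dd W_t)-c_t\,\dd t,\qquad X_0=x .
\end{equation}

\begin{definition}
The pair $(X,c)$ is called a \emph{plan} with endowment $x$ if $X\ge0$.
\end{definition}

All admissible controls of \cite{KP} give plans, with $\psi_t=X_ty_t$ in the notation used there. For every plan
\begin{equation}\label{2.2}
\xi_tX_t+\int_0^t\xi_sc_s\,\dd s=x+\int_0^t\xi_s(\psi_s-X_s\theta_s)'\,\dd W_s
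\end{equation}
is a non-negative local martingale, hence a supermartingale.

\subsection{The Downside Risk Measures}

For a random variable $Z\ge0$ and $0<a<1$ let
\[
\lambda_a(Z)=\sup\{l\ge0:\P(Z<l)\le a\},\qquad m_a(Z)=\frac1a\int_0^a\lambda_b(Z)\,\dd b .
\]
Thus $\lambda_a(Z)\ge l$ if and only if $\P(Z\ge l)\ge1-a$, and $\lambda_{U_t}(Z)$ has the law of $Z$.

We fix a tail level $\alpha\in(0,1)$ and write $\beta_t=\beta_t(\alpha)$. In units of the bond the risk measures of \cite{KP} are $\VaR_t=x-\lambda_\alpha(X_t)$ and $\ES_t=x-m_\alpha(X_t)$. (The upper quantile used here agrees with the lower one for lognormal wealth.) Given a \emph{level function} $L:(0,T]\to[0,\infty)$, the uniform risk bounds are
\begin{align}
\lambda_\alpha(X_t)&\ge L_t\quad\text{for all }0<t\le T,\label{2.3}\\
m_\alpha(X_t)&\ge L_t\quad\text{for all }0<t\le T.\label{2.4}
\end{align}
No regularity of $L$ is required. At a date which is not monitored we put $L_t=0$.

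\begin{remark}\label{re:payout}
In \cite{KP} the level is $(1-\zeta)x$ with $0<\zeta<1$, and the fund pays out $c_t=v_tX_t$ at a deterministic rate $v$. This is equivalent to the level $L_t=(1-\zeta)x\exp(\int_0^tv_s\,\dd s)$ for the fund with the same portfolio weights and no payout. Level functions which grow faster than the bond thus describe which payout schedules can be sustained.
\end{remark}

The next definition allows us to prescribe the whole lower tail.

\begin{definition}
A \emph{profile} of level $\alpha$ is a pair $(k,\ell)$ of families of non-decreasing functions $k_t,\ell_t:(0,1)\to[0,\infty)$, $0<t\le T$, such that $k$ is jointly measurable and, for $t<T$, the function $\ell_t$ is constant on $[\alpha,1)$. A plan \emph{meets} the profile if
\[
\lambda_a(c_t)\ge k_t(a)\quad\text{and}\quad\lambda_a(X_t)\ge\ell_t(a)
\qquad\text{for all }0<a<1,\ 0<t\le T .
\]
\end{definition}

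A profile bounds from below the entire distributions of consumption and of terminal wealth, and the quantiles of intermediate wealth up to the level $\alpha$.

\section{Problems and Solutions}\label{sec:3}

\subsection{The General Problem}

\begin{problem}\label{P1}
Find the infimum $p(k,\ell)\in[0,\infty]$ of the endowments of all plans which meet the profile $(k,\ell)$.
\end{problem}

Taken alone, the requirements of date $t$ are met most cheaply by $k_t(U_t)$ and $\ell_t(U_t)$; see \cite{Dy}. The American claim with these dividends and exercise values has the price
\begin{equation}\label{3.1}
A(k,\ell)=\sup_{\tau\in\cT}\E\Big(\int_0^\tau\xi_t\,k_t(U_t)\,\dd t+\xi_\tau\,\ell_\tau(U_\tau)\Big).
\end{equation}

\begin{theorem}\label{th:main}
Consider Problem~\ref{P1} for a profile of level $\alpha$.
\begin{enumerate}
\item[(i)] If $0<\alpha\le0.1$, then
\[
\frac1e\,A(k,\ell)\le p(k,\ell)\le A(k,\ell).
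\]
\item[(ii)] For every $0<\alpha<1$ the same holds with $1/e$ replaced by $(1-\alpha)/9$.
\end{enumerate}
If $A(k,\ell)<\infty$, there is a plan with endowment $A(k,\ell)$, consumption $k_t(U_t)$ and wealth $X_t\ge\ell_t(U_t)$ a.s. for every $t$. This plan meets the profile.
\end{theorem}

\begin{remark}
Apply the theorem to the quantiles of a given plan with endowment $x$, which may depend on the path of $W$ in any way. For $\alpha\le0.1$ we obtain a plan with endowment at most $ex$ whose consumption is a function of $(t,\xi_t)$ and has the original distribution at each date. Its wealth stays above a floor which is also a function of $(t,\xi_t)$. This floor reproduces the original quantiles up to the level $\alpha$ at each date, and the whole distribution at $T$. Hence the theorem applies to every risk measure which depends monotonically on these quantiles.
\end{remark}

\subsection{Value-at-Risk as Risk Measure}

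\begin{problem}\label{P2}
Find the infimum $p_{\VaR}(L)$ of the endowments of all plans which satisfy \eqref{2.3}.
\end{problem}

This is Problem~\ref{P1} with $k=0$ and $\ell_t(a)=L_t\one_{\{a\ge\alpha\}}$. Formula \eqref{3.1} becomes the price of an American digital option,
\[
A_{\VaR}(L)=\sup_{\tau\in\cT}\E\big(\xi_\tau L_\tau\one_{\{\xi_\tau\le\beta_\tau\}}\big).
\]
For a single monitored date $t$ both quantities equal $L_t\Phi(-z_\alpha-\|\theta\|_t)$; see \cite{Ku,FL}. So the upper bound in Theorem~\ref{th:main} is attained. The lower bound in (i) is also sharp.

\begin{theorem}\label{th:sharp}
Let $d=1$ and $\theta\equiv1$. Denote by $K(\alpha)$ the supremum of $A_{\VaR}(L)/p_{\VaR}(L)$ over all horizons $T$ and all level functions $L\not\equiv0$ which vanish outside a finite set. Then
\[
K(\alpha)=e\qquad\text{for every }0<\alpha\le0.1,
\]
and
\[
\max\Big(e,\frac1{1-\alpha}\Big)\le K(\alpha)\le\frac9{1-\alpha}\qquad\text{for every }0<\alpha<1 .
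\]
\end{theorem}

The constant $e$ is approached by sets of dates which are discrete Cantor sets of dimension $1/2$.

We turn to utility maximization. Let $u_1(t,z)$ and $u_2(z)$ be non-negative, measurable and non-decreasing in $z$, and consider the cost function
\[
J(X,c)=\E\Big(\int_0^Tu_1(t,c_t)\,\dd t+u_2(X_T)\Big).
\]
This includes the power utilities of \cite{KP}, with equal or different exponents. For a fixed level function let $J_{\VaR}(x)$ be the supremum of $J$ over all plans with endowment $x$ which satisfy \eqref{2.3}. Let $J_{\rm floor}(x)$ be the supremum under the pathwise condition
\begin{equation}\label{3.2}
X_t\ge L_t\one_{\{\xi_t\le\beta_t\}}\quad\text{a.s., for all }0<t\le T .
\end{equation}
We put $\sup\emptyset=-\infty$.

\begin{corollary}\label{co:utility}
If $0<\alpha\le0.1$, then $J_{\rm floor}(x)\le J_{\VaR}(x)\le J_{\rm floor}(ex)$ for all $x>0$. No smaller factor than $e$ is valid for all horizons and level functions.
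\end{corollary}

\begin{remark}
Condition \eqref{3.2} is convex. It is an American guarantee of the kind studied by El Karoui, Jeanblanc and Lacoste \cite{EJL}. The comparison is of interest for levels which grow faster than the bond, as in Remark~\ref{re:payout}. For a constant level the bond itself is already a cheap superhedge.
\end{remark}

The following result shows that the assumption of deterministic coefficients cannot be dropped. Note that an event $\{\xi_t\le b\}$ of probability at most $1-\alpha$ is contained, up to a null set, in every cheapest event of probability $1-\alpha$.

\begin{proposition}\label{pr:random}
Let $0<\alpha<1$, $N>0$ and $d=1$. There are a horizon $T$, a progressively measurable market price of risk with values in $\{0,1\}$, a level function $L\not\equiv0$ vanishing outside a finite set, and numbers $b_t$ with $\P(\xi_t\le b_t)\le1-\alpha$, such that
\[
\sup_{\tau\in\cT}\E\big(\xi_\tau L_\tau\one_{\{\xi_\tau\le b_\tau\}}\big)>N\,p_{\VaR}(L).
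\]
\end{proposition}

\subsection{Expected Shortfall as Risk Measure}

\begin{problem}\label{P3}
Find the infimum $p_{\ES}(L)$ of the endowments of all plans which satisfy \eqref{2.4}.
\end{problem}

Here the investor may choose the shape of the lower tail at every date. Up to a constant, one digital shape is always sufficient. We define
\[
\Gamma_t=1+\frac{\alpha\,\|\theta\|_t}{\varphi(z_\alpha)}
\qquad\text{and}\qquad
A_{\ES}(L)=\sup_{\tau\in\cT}\E\big(\xi_\tau\Gamma_\tau L_\tau\one_{\{\xi_\tau\le e\beta_\tau\}}\big).
\]

\begin{theorem}\label{th:es}
Let $0<\alpha\le1/2$. For every level function
\begin{equation}\label{3.3}
\frac1{350}\,A_{\ES}(L)\le p_{\ES}(L)\le A_{\ES}(L)
\end{equation}
and
\begin{equation}\label{3.4}
\frac1{350}\,p_{\VaR}(\Gamma L)\le p_{\ES}(L)\le49\,p_{\VaR}(\Gamma L).
\end{equation}
\end{theorem}

We make no claim that these constants are close to optimal. The point is that they depend neither on $\alpha$ nor on the market, the horizon or the level function.

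\subsection{Evaluation of the Least Capital}

For $0\le s\le t\le T$ let $g(s,t)=(1+\|\theta\|_t^2-\|\theta\|_s^2)^{-1/2}$. The \emph{capacity} of a function $a:(0,T]\to[0,\infty)$ is
\begin{equation}\label{3.5}
\cC(a)=\sup\Big\{\sum_{i=1}^nw_i\,g(0,t_i)\ :\ \sum_{j=i}^nw_j\,g(t_i,t_j)\le a_{t_i}\ \text{ for }i=1,\dots,n\Big\},
\end{equation}
where the supremum is over all $n$, all dates $0<t_1<\dots<t_n\le T$ and all weights $w_i\ge0$. We write $\asymp$ for two-sided bounds with constants depending only on $\alpha$.

\begin{theorem}\label{th:cap}
Let $0<\alpha\le1/2$. For every level function
\[
p_{\VaR}(L)\asymp\cC(\beta L)\qquad\text{and}\qquad p_{\ES}(L)\asymp\cC(\beta\Gamma L).
\]
\end{theorem}

\begin{example}
Let $|\theta_t|\equiv1$, $\alpha<1/2$ and $z=|z_\alpha|$. The maximal growth rate of wealth is $1/2$. Consider the payout rate $1/2-\eps$, that is $L_t=e^{(1/2-\eps)t}$, for small $\eps$ and $T\ge z^2/\eps^2$. Then
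\[
\beta_tL_t=\Lambda\exp\Big(-\eps\big(\sqrt t-\tfrac z{2\eps}\big)^2\Big),\qquad\Lambda=e^{z^2/(4\eps)} .
\]
For an interval $I=[s,t]\subset(0,T]$ we have
\[
\frac12\Big(\frac{t-s}{1+t}\Big)^{1/2}\le\cC(\one_I)\le\min\Big\{1,\Big(\frac{1+t-s}{1+s}\Big)^{1/2}\Big\}.
\]
The upper bound follows from the constraint $i=1$ in \eqref{3.5}. For the lower bound take $n=\lfloor t-s\rfloor+1$ dates at unit distance and $w_i=1/(2\sqrt n)$.

Hence the set $I_j=\{t\in(0,T]:|\sqrt t-z/(2\eps)|\le j\eps^{-1/2}\}$ has capacity $O(j^{1/2}\eps^{1/4})$, and $\cC(\one_{I_1})\asymp\eps^{1/4}$. The capacity is subadditive over functions with disjoint supports, and $\beta L\le\Lambda e^{-j^2}$ outside $I_j$. Moreover, $\Gamma=O(j/\eps)$ on $I_j$ and $\Gamma\asymp1/\eps$ on $I_1$. Summing over $j$ we obtain
\[
p_{\VaR}(L)\asymp\eps^{1/4}\Lambda\qquad\text{and}\qquad p_{\ES}(L)\asymp\eps^{-3/4}\Lambda .
\]

For comparison, the VaR bound at the most demanding single date costs
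\[
\max_tL_t\Phi(z-\sqrt t)\asymp\max_t\beta_tL_t(1+t)^{-1/2}\asymp\eps\Lambda .
\]
A deterministic strategy $\psi_t=X_ty_t$ without consumption has
\[
\lambda_\alpha(X_t)\le x\exp\big(\|y\|_t(\sqrt t-z)-\tfrac12\|y\|_t^2\big)\le xe^{z^2/2}/\beta_t ,
\]
and $y=\theta$ gives $\lambda_\alpha(X_t)=x/\beta_t$. So the least capital for \eqref{2.3} within the deterministic class is of order $\Lambda$.
\end{example}

\begin{conclusion}
In general the cost of a uniform risk bound can be read off neither from its most demanding date nor from deterministic strategies. For deterministic coefficients it is given, up to a constant, by the price of one American option. For quantile bounds at levels up to $0.1$, coordinating the shortfall events of different dates reduces the required capital by a factor of at most $e$, and this factor can be approached.
\end{conclusion}

\section{Proofs}\label{sec:4}

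\subsection{Proof of Theorem~\ref{th:main}}

Lemma~\ref{le:hedge}, applied to $c_t=k_t(U_t)$ and $G_t=\ell_t(U_t)$, gives the plan described in the theorem. It meets the profile, since $\P(U_t\ge a)=1-a$. This proves the upper bound.

We prove the lower bound in a slightly stronger form, which will also be used for the Expected Shortfall. For constants $\eta\ge1\ge\kappa>0$ define
\begin{equation}\label{4.1}
\Sigma_{t,a}(u)=(1-a)u-\E(u-\eta\xi_t)^+-\kappa\,\E\big(\xi_t\one_{\{\xi_t\le u\}}\big),\qquad u\ge0,
\end{equation}
so that
\[
\Sigma_{t,a}'(u)=1-a-H_t(u/\eta)-\kappa uH_t'(u).
\]
Since $\Sigma_{t,a}'(0+)>0$ and $\Sigma_{t,a}(u)\le\eta-au$, the global maximizers of $\Sigma_{t,a}$ form a non-empty compact subset of $(0,\infty)$.

\begin{proposition}\label{pr:key}
Let $\varrho\ge1$. Assume that, for all $0<t\le T$ and $0<a\le\alpha$, every maximizer of $\Sigma_{t,a}$ is at least $\varrho\beta_t(a)$. For a plan $(X,c)$ with endowment $x$ put
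\begin{equation}\label{4.2}
f_t(u)=\lambda_{\min(\alpha,\,1-H_t(u))}(X_t),\qquad u>0 .
\end{equation}
Let $G_t=f_t(\xi_t/\varrho)$ for $t<T$ and $G_T=\max\{f_T(\xi_T/\varrho),\lambda_{U_T}(X_T)\}$. Then for all $\tau\in\cT$
\[
\E\Big(\int_0^\tau\xi_t\,\lambda_{U_t}(c_t)\,\dd t+\xi_\tau G_\tau\Big)\le\frac\eta\kappa\,x .
\]
\end{proposition}

\begin{proof}
Let $\cK$ be the set of bounded, integrable, non-increasing functions $f:(0,\infty)\to[0,\infty)$. For $f\in\cK$, a random variable $Z\ge0$ and $0\le t\le T$ define
\[
\cM(Z,f)=\E\int_0^\infty\min(Z,f(u))\,\dd u,\qquad
\cL_t(f)=\E\Big(\kappa\,\xi_tf(\xi_t)+\int_{\eta\xi_t}^\infty f(u)\,\dd u\Big).
\]
Both are finite. We shall show that the inequality $\cM(X_t,f)\ge\cL_t(f)$ is preserved along the backward recursion for the price of a Bermudan claim.

\medskip\noindent\emph{Step 1: payments.} Let $t>0$ and $f(\xi_t)\le\lambda_{U_t}(Z)$. Since $\lambda_{U_t}(Z)$ has the law of $Z$ and $f$ is non-increasing,
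\begin{equation}\label{4.3}
\cM(Z,f)\ge\cM(f(\xi_t),f)=\E\Big(\xi_tf(\xi_t)+\int_{\xi_t}^\infty f(u)\,\dd u\Big)\ge\cL_t(f).
\end{equation}

\medskip\noindent\emph{Step 2: continuation.} Let $0\le s<t$ and $f\in\cK$. Let $(h_v)_{s<v\le t}$ be a jointly measurable family in $\cK$, bounded by one element of $\cK$. With $\xi_{s,v}=\xi_v/\xi_s$ define
\begin{equation}\label{4.4}
C(u)=\E\Big(\xi_{s,t}f(u\xi_{s,t})+\int_s^t\xi_{s,v}h_v(u\xi_{s,v})\,\dd v\Big).
\end{equation}
Then $C\in\cK$. As $\theta$ is deterministic, $\xi_{s,v}$ is independent of $\cF_s$, and so
\begin{equation}\label{4.5}
\xi_sC(u\xi_s)=\E\Big(\xi_tf(u\xi_t)+\int_s^t\xi_vh_v(u\xi_v)\,\dd v\,\Big|\,\cF_s\Big).
\end{equation}
By \eqref{2.2} we also have $\xi_sX_s\ge\E(\xi_tX_t+\int_s^t\xi_vc_v\,\dd v\mid\cF_s)$. Therefore
\[
\xi_s\min(X_s,C(u\xi_s))\ge\E\Big(\xi_t\min(X_t,f(u\xi_t))+\int_s^t\xi_v\min(c_v,h_v(u\xi_v))\,\dd v\,\Big|\,\cF_s\Big).
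\]
Take expectations and integrate over $u\in(0,\infty)$. In each term the substitution $u\xi\mapsto u$ removes the state price density, and we obtain
\begin{equation}\label{4.6}
\cM(X_s,C)\ge\cM(X_t,f)+\int_s^t\cM(c_v,h_v)\,\dd v .
\end{equation}
On the other hand, $\cL_t(f)=\kappa\Pi(1)+\int_\eta^\infty\Pi(u)\,\dd u$ with $\Pi(u)=\E\,\xi_tf(u\xi_t)$. Hence \eqref{4.5} gives
\begin{equation}\label{4.7}
\cL_s(C)=\cL_t(f)+\int_s^t\cL_v(h_v)\,\dd v .
\end{equation}

\medskip\noindent\emph{Step 3: exercise.} Fix $t>0$ and $0<\eps<\alpha$. For $0<l\le\lambda_\alpha(X_t)$ put
\[
a(l)=\max\{\eps,\P(X_t<l)\}\in[\eps,\alpha],
\]
and let $b(l)$ be the largest maximizer of $\Sigma_{t,a(l)}$. The parameter $a$ enters \eqref{4.1} only through the term $-au$. So the largest maximizer is non-increasing in $a$, and $b$ is bounded and non-increasing. Define $O_t\in\cK$ by
\[
O_t(u)=\int_0^{\lambda_\alpha(X_t)}\one_{\{u\le b(l)\}}\,\dd l .
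\]
If $1-H_t(u/\varrho)\ge\eps$ and $l\le f_t(u/\varrho)$, then $a(l)\le1-H_t(u/\varrho)$. By assumption this implies $b(l)\ge\varrho\beta_t(a(l))\ge u$. Thus
\begin{equation}\label{4.8}
O_t(u)\ge f_t(u/\varrho)\qquad\text{for }u\le\varrho\beta_t(\eps).
\end{equation}
We claim that for every $C\in\cK$ and $S=\max(C,O_t)$
\begin{equation}\label{4.9}
\cM(X_t,S)-\cL_t(S)\ge\cM(X_t,C)-\cL_t(C).
\end{equation}
By Fubini's theorem the difference of the two sides equals
\[
\iint_{\{C(u)\le l<O_t(u)\}}\big(\P(X_t\ge l)-H_t(u/\eta)-\kappa uH_t'(u)\big)\,\dd u\,\dd l .
\]
Only $l<\lambda_\alpha(X_t)$ contributes, and the integrand is at least $\Sigma_{t,a(l)}'(u)$. As $C$ and $b$ are non-increasing, for almost every $l$ the section of the domain is empty or an interval with endpoints $u_0\le b(l)$. The integral over this interval is at least $\Sigma_{t,a(l)}(b(l))-\Sigma_{t,a(l)}(u_0)\ge0$. This proves \eqref{4.9}.

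\medskip\noindent\emph{Step 4: induction.} Let $\tau$ take its values among $t_1<\dots<t_n=T$, and put $t_0=0$. Define
\[
h_v(u)=\min\{\lambda_{1-H_v(u)}(c_v),\eps^{-1}\}\one_{\{u\le1/\eps\}},\qquad
C_n(u)=\min\{\lambda_{1-H_T(u)}(X_T),\eps^{-1}\}\one_{\{u\le1/\eps\}} .
\]
For $i=n,\dots,1$ let $S_i=\max(C_i,O_{t_i})$, and let $C_{i-1}$ be given by \eqref{4.4} with $s=t_{i-1}$, $t=t_i$ and $f=S_i$.

By \eqref{4.3} we have $\cM(X_T,C_n)\ge\cL_T(C_n)$ and $\cM(c_v,h_v)\ge\cL_v(h_v)$. Relations \eqref{4.9}, \eqref{4.6} and \eqref{4.7} now give $\cM(X_{t_i},C_i)\ge\cL_{t_i}(C_i)$ for all $i$, by backward induction. For $i=0$ this means
\[
\kappa C_0(1)+\int_\eta^\infty C_0(u)\,\dd u\le\int_0^\infty\min(x,C_0(u))\,\dd u\le\eta x+\int_\eta^\infty C_0(u)\,\dd u .
\]
Hence $C_0(1)\le\eta x/\kappa$.

By \eqref{4.5} the sequence $\int_0^{t_i}\xi_vh_v(\xi_v)\,\dd v+\xi_{t_i}S_i(\xi_{t_i})$, $i=1,\dots,n$, is a supermartingale whose first term has mean $C_0(1)$. Its mean at $\tau$ is therefore at most $\eta x/\kappa$. We let $\eps\to0$ and conclude by \eqref{4.8} and Fatou's lemma.
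\end{proof}

If a plan meets the profile $(k,\ell)$ and $\varrho=1$, then $k_t(U_t)\le\lambda_{U_t}(c_t)$ and $\ell_t(U_t)\le G_t$. By Lemma~\ref{le:max} we may take $(\eta,\kappa)=(e,1)$ if $\alpha\le0.1$, and $(\eta,\kappa)=(e,e(1-\alpha)/9)$ in general. This proves Theorem~\ref{th:main}. \hfill$\Box$

\medskip
For arbitrary $\varrho\ge1$, Proposition~\ref{pr:key} and Lemma~\ref{le:max}(ii) give
\begin{equation}\label{4.10}
\sup_{\tau\in\cT}\E\,\xi_\tau f_\tau(\xi_\tau/\varrho)\le\frac{9\varrho x}{1-\alpha}.
\end{equation}

\begin{remark}
The function $x\mapsto\int_0^\infty\min(x,f(u))\,\dd u$ is concave, with conjugate $\eta\mapsto\int_\eta^\infty f(u)\,\dd u$. Step 2 is thus a form of the classical convex duality of portfolio theory \cite{KS}. A backward recursion for conjugate functions is also used in \cite{BBC}.
\end{remark}

\subsection{Proof of Theorem~\ref{th:sharp}}

The upper bounds follow from Theorem~\ref{th:main}. Put $Y_t=W_t-z_\alpha\sqrt t$, so that $\xi_t=\beta_te^{-Y_t}$ and $\P(Y_t\ge0)=1-\alpha$.

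We first show that $K(\alpha)\ge1/(1-\alpha)$. Let $L=\one_F$ for a finite set $F\subset(0,1]$ with first point $s$. Replicating $\one_{\{Y_s\ge0\}}$ and then holding the bond gives $p_{\VaR}(L)\le1-\alpha$. The price $A_{\VaR}(L)$ is the risk-neutral probability that $Y_t\ge0$ for some $t\in F$. By the law of the iterated logarithm it tends to $1$ as $F$ increases to a dense set.

It remains to show that $K(\alpha)\ge e$ for every $\alpha$. Fix $0<\eps<1/10$. All asymptotic statements below refer to $n\to\infty$ and are uniform in the dates.

\medskip\noindent\emph{Step 1: the dates.} Let $T=2\cdot4^n$ and
\[
E=\Big\{4^n+\sum_{k=0}^{n-1}\delta_k4^k:\ \delta_k\in\{0,1\}\Big\}.
\]
With $\gamma(u)=(2\pi u)^{-1/2}$ define for $t\in E$ and $F\subset E$
\[
v_F^+(t)=\sum_{s\in F,\,s>t}\gamma(s-t),\qquad v_F^-(t)=\sum_{s\in F,\,s<t}\gamma(t-s).
\]
Given $t$, there are $2^k$ points $s\in E$ for which $k$ is the highest digit where $s$ and $t$ differ. They satisfy $\frac23\,4^k\le|s-t|\le\frac43\,4^k$, so the sum of $\gamma(|s-t|)$ over them lies in $[1/3,1/2]$. This sum belongs to $v_E^+(t)$ if $\delta_k=0$, and to $v_E^-(t)$ otherwise. In particular $v_E^\pm\le n/2$.

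Let $t$ be uniformly distributed on $E$. Flipping all digits shows that $v_E^+$ and $v_E^-$ have the same law. Their mean $\bar v$ lies in $[n/6,n/2]$. Changing the digit $\delta_j$ does not affect the sums with $k<j$, and changes the sum with index $k>j$ by $O(4^{j-k})$. So it changes $v_E^\pm$ by $O(1)$, and the Efron--Stein inequality shows that the variance of $v_E^\pm$ is $O(n)$.

Put $w=1/((1+\eps)\bar v)\le6/n$ and
\[
F=\{t\in E:wv_E^+(t)\le1\},\qquad
F'=\{t\in F:\ wv_F^+(t)\ge1-2\eps,\ wv_F^-(t)\ge1-2\eps\}.
\]
Chebyshev's inequality gives $|E\setminus F|=O(2^n/n)$. Consequently,
\[
\sum_{t\in E}\big(v_E^\pm(t)-v_F^\pm(t)\big)=\sum_{s\in E\setminus F}v_E^\mp(s)=O(2^n).
\]
The inequalities of Markov and Chebyshev now yield $|F'|=(1-o(1))2^n$.

\medskip\noindent\emph{Step 2: densities.} For $t\in E$ and $|y|\le n$ the density of $Y_t$ at $y$ is $(1+o(1))\pi_t$, where $\pi_t=\varphi(z_\alpha)/\sqrt t\asymp2^{-n}$ is its value at $0$. For $s<t$ the transition density of $Y$ is at most $\gamma(t-s)$.

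Call a pair $s<t$ in $E$ \emph{regular} if $n^4\le t-s\le4^n/n^4$. For such a pair $n+\sqrt t-\sqrt s=o(\sqrt{t-s})$. Hence the transition density between points of $[-n,n]$ is $(1+o(1))\gamma(t-s)$, and $\pi_s=(1+o(1))\pi_t$. The other pairs involve only $O(\ln n)$ values of $k$, so they contribute $o(1)$ to $wv_F^\pm$.

\medskip\noindent\emph{Step 3: the plan.} Let $\chi_t=\one_{\{|Y_t|\le1/2\}}$. For $t\in F\cup\{0\}$ define
\[
V_t=w\sum_{s\in F,\,s>t}\E(\chi_s\mid\cF_t),\qquad
Z_t=V_t\prod_{s\in F,\,s\le t}(1+w\chi_s)+\eps V_0 .
\]
By Step 2,
\begin{equation}\label{4.11}
V_0=(1+o(1))\,w\sum_{t\in F'}\pi_t\asymp1/n .
\end{equation}
For $t\in F$ we have $V_t\le1$, hence $V_t(1+w\chi_t)\le V_t+w\chi_t$. The conditional mean of the right side at the preceding date $s$ of $F\cup\{0\}$ is $V_s$. Thus $Z$ is a supermartingale. By Lemma~\ref{le:hedge} there is a plan with endowment $(1+\eps)V_0$ such that $\xi_tX_t\ge Z_t$ for all $t\in F$.

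\medskip\noindent\emph{Step 4: the VaR bound.} Define $a$ by
\[
\ln a=(1-\eps)(1-4\eps)+\ln(1-3\eps)-\eps,
\]
and let $L_t=a\beta_t^{-1}\one_{F'}(t)$. We show that the plan satisfies \eqref{2.3} for large $n$. Fix $t\in F'$ and put
\[
N_t=w\sum_{s\in F,\ s\le t-n^4}\chi_s,\qquad
D_t=(1-\eps)\min(N_t,40/\eps)+\ln(1-3\eps)-\ln a .
\]
The variable $D_t$ is $\cF_{t-n^4}$-measurable, and $|D_t|\le B$ for a constant $B$ depending only on $\eps$. We claim that
\begin{equation}\label{4.12}
\{Y_t+D_t\ge0\}\subset\{e^{Y_t}Z_t\ge a\}\subset\{X_t\ge L_t\}.
\end{equation}
The second inclusion is clear. On the first event $Y_t\ge-B$. If also $Y_t\le n$, then $V_t\ge1-3\eps$ by Step 2, and $\ln(1+w)\ge(1-\eps)w$ gives $Z_t\ge ae^{D_t}$. If $Y_t>n$, then $e^{Y_t}\eps V_0\ge a$ by \eqref{4.11}. This proves \eqref{4.12}.

Let $\E^0$ denote expectation conditional on $Y_t=0$. By Step 2 and $wv_E^-\le3$,
\[
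\E^0N_t\ge wv_F^-(t)-o(1)\ge1-3\eps,\qquad
\E^0N_t^2\le2w^2\max v_E^-+4\big(w\max v_E^-\big)^2\le40 .
\]
For the second estimate we used that the density of $Y_s$ on $[-1/2,1/2]$ is at most $2\pi_t$ for all $s\in E$. As $\min(N,M)\ge N-N^2/M$, we obtain $\E^0D_t\ge\eps$.

Let $\phi$ be the density of $\mathcal N(0,n^4)$ and $R=W_{t-n^4}-z_\alpha\sqrt t$. Conditioning on $\cF_{t-n^4}$ gives
\[
\P(Y_t+D_t\ge0)-\P(Y_t\ge0)=\E\int_{-D_t}^0\phi(y-R)\,\dd y .
\]
If we replace $\phi(y-R)$ by $\phi(-R)$, the right side becomes $\pi_t\E^0D_t\ge\eps\pi_t$. The density of $R$ is $O(2^{-n})$ and $\int|\phi'|=O(n^{-2})$. So the error is at most
\[
\int_{-B}^B\E|\phi(y-R)-\phi(-R)|\,\dd y=O(2^{-n}n^{-2})=o(\pi_t).
\]
With \eqref{4.12} we get $\P(X_t\ge L_t)\ge1-\alpha$ for large $n$. Thus $p_{\VaR}(L)\le(1+\eps)V_0$.

\medskip\noindent\emph{Step 5: the American price.} Let $\Omega_0$ be the event that $Y_t\in[0,\eps]$ for some $t\in F'$. Let $\tau$ be the first such date, and $\tau=T$ outside $\Omega_0$. Conditioning at $\tau$ and using $wv_E^+\le1$ on $F$, we find
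\[
(1+o(1))\,\eps V_0=w\sum_{t\in F'}\P(Y_t\in[0,\eps])\le(w+\eps)\,\P(\Omega_0).
\]
On $\Omega_0$ we have $\xi_\tau\le\beta_\tau$ and $\xi_\tau L_\tau\ge ae^{-\eps}$. Hence $A_{\VaR}(L)\ge(1-o(1))ae^{-\eps}V_0$, and
\[
K(\alpha)\ge\frac{ae^{-\eps}}{1+\eps}.
\]
The right side tends to $e$ as $\eps\to0$. \hfill$\Box$

\subsection{Proof of Corollary~\ref{co:utility}}

Condition \eqref{3.2} implies \eqref{2.3}, which gives the first inequality. Now let $(X,c)$ have endowment $x$ and satisfy \eqref{2.3}. It meets the profile
\[
k_t(a)=\lambda_a(c_t),\qquad\ell_t(a)=L_t\one_{\{a\ge\alpha\}}\ \ (t<T),\qquad\ell_T(a)=\lambda_a(X_T).
\]
By Theorem~\ref{th:main}, $A(k,\ell)\le ex$. Lemma~\ref{le:hedge} gives a plan with endowment $ex$, consumption $k_t(U_t)$ and wealth at least $\ell_t(U_t)$. It satisfies \eqref{3.2}. Its consumption has the law of $c_t$ at every date, and its terminal wealth dominates a copy of $X_T$. So its value of $J$ is at least $J(X,c)$.

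Finally, $J_{\VaR}(x)\ge0$ for $x>p_{\VaR}(L)$, whereas $J_{\rm floor}(x)=-\infty$ for $x<A_{\VaR}(L)$ by \eqref{2.2}. The last assertion thus follows from Theorem~\ref{th:sharp}. \hfill$\Box$

\subsection{Proof of Proposition~\ref{pr:random}}

Let $\delta=\alpha/(n+1)$, with $n$ so large that $\delta<\min(1/2,1-\alpha)$. Put $\theta=0$ on $[0,1]$. Choose a partition of $\Omega$ into events $B,G,I_1,\dots,I_n\in\cF_1$ with
\[
\P(B)=1-\alpha-\delta,\qquad\P(G)=2\delta,\qquad\P(I_i)=\delta .
\]
We define dates $1=t_0<t_1<\dots<t_n=T$ successively. In the period $(t_{i-1},t_i]$ we assign to $\xi$ the target $\delta^{i+1}$ on $B$, the target $2\delta^i$ on $G$ and the target $\delta^i$ on $I_i$. On these events we let $\theta=1$ until $\xi$ has fallen to its target. In all other cases $\theta=0$. Since $e^{-W_t-t/2}\to0$, we can choose $t_i$ so large that on each of the three events the target is reached with conditional probability at least $1-\delta$.

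Put $b_{t_i}=\delta^i$ and $L_{t_i}=\delta^{-i}$, and $b=L=0$ at other dates. The event $\{\xi_{t_i}\le b_{t_i}\}$ is contained in $B\cup I_i$, which has probability $1-\alpha$.

The plan without consumption given by $\xi_tX_t=\delta+2\P(G\mid\cF_t)$ has endowment $5\delta$. It satisfies $X_{t_i}\ge L_{t_i}$ on $B\cup G$ whenever the target is reached. This has probability at least $(1-\alpha+\delta)(1-\delta)\ge1-\alpha$. Hence $p_{\VaR}(L)\le5\delta$.

On the other hand, exercising at $t_i$ on $I_i$ has value at least $n\delta(1-\delta)$. This exceeds $5N\delta$ for large $n$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{th:es}}

Write $\nu=\varphi(z_\alpha)/\alpha$ and $h=h_t=1/\|\theta\|_t$, so that $\Gamma_t=1+1/(\nu h)$. As $\Phi$ is log-concave,
\[
\P(\xi_t>e\beta_t)=\Phi(z_\alpha-h)\le\alpha e^{-\nu h}\le\frac\alpha{1+\nu h}.
\]
So $X_t\ge\Gamma_tL_t\one_{\{\xi_t\le e\beta_t\}}$ implies $m_\alpha(X_t)\ge L_t$. By Lemma~\ref{le:hedge}, $p_{\ES}(L)\le A_{\ES}(L)$.

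Conversely, let a plan with endowment $x$ satisfy \eqref{2.4}, and let $f_t$ be as in \eqref{4.2}. We estimate separately the contributions of early and late dates to $A_{\ES}(L)$.

If $\|\theta\|_t<2\nu$, then $\Gamma_t\le3$. Since $L_t\le\lambda_\alpha(X_t)$, we have $\Gamma_tL_t\one_{\{\xi_t\le e\beta_t\}}\le3f_t(\xi_t/e)$. By \eqref{4.10} these dates contribute at most $54ex$.

Now take dates $t_1<\dots<t_n$ with $\|\theta\|_{t_i}\ge2\nu$. Put
\[
o_t(u)=f_t(u)\one_{\{u\le\beta_t(\alpha/2)\}},\qquad
\Pi(u)=\sup_\tau\E\,\xi_\tau o_\tau(u\xi_\tau),
\]
where $\tau$ runs over the stopping times with values in these dates. By \eqref{4.10},
\begin{equation}\label{4.13}
\Pi(u)\le18x/u\qquad\text{for }0<u\le1 .
\end{equation}
To treat $u>1$ we use the Bermudan recursion. Let $C_n=0$ and $S_i=\max(C_i,o_{t_i})$, and obtain $C_{i-1}$ from $S_i$ by \eqref{4.4} without the integral term. Then
\[
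\Pi(u)=C_0(u)=\sum_{i=1}^n\E\,\xi_{t_i}D_i(u\xi_{t_i}),
\]
where $D_i=S_i-C_i\ge0$ vanishes beyond $\beta_{t_i}(\alpha/2)$. For $t=t_i$ and $w(v)=\Phi^{-1}(H_t(v))$,
\[
u\,\E\,\xi_tD_i(u\xi_t)=\int_0^\infty D_i(v)\,h\,\varphi(w(v)-h\ln u)\,\dd v .
\]
Where $D_i>0$ we have $w(v)\le|z_{\alpha/2}|\le\nu$. The last inequality is Jensen's inequality, because $a\mapsto|z_a|$ is convex on $(0,\alpha)$ and has average $\nu$ there. Since $\nu h\le1/2$, for $u\ge1$ we get $\varphi(w-h\ln u)\le\varphi(w)u^{wh}\le\varphi(w)\sqrt u$. Hence $\Pi(u)\le\Pi(1)/\sqrt u$. Together with \eqref{4.13} this gives
\begin{equation}\label{4.14}
\int_{1/e}^\infty\Pi(u)\,\frac{\dd u}u\le18(e+1)x .
\end{equation}
On $\{\xi_t\le e\beta_t\}$ the substitution $v=\beta_t(a)$ yields
\[
\int_{1/e}^\infty o_t(u\xi_t)\,\frac{\dd u}u\ge\int_{\beta_t}^\infty o_t(v)\,\frac{\dd v}v
=\|\theta\|_t\int_{\alpha/2}^\alpha\frac{\lambda_a(X_t)}{\varphi(z_a)}\,\dd a
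\ge\frac{\|\theta\|_t}{2\nu}\,m_\alpha(X_t)\ge\frac{\Gamma_tL_t}3 .
\]
By \eqref{4.14} the late dates contribute at most $54(e+1)x$. Altogether $A_{\ES}(L)\le54(2e+1)x\le350x$. This proves \eqref{3.3}.

Finally, $p_{\VaR}(\Gamma L)\le A_{\VaR}(\Gamma L)\le A_{\ES}(L)$. Inequality \eqref{4.10} with $\varrho=e$, applied to plans which satisfy \eqref{2.3} with level $\Gamma L$, gives $A_{\ES}(L)\le18e\,p_{\VaR}(\Gamma L)$. As $18e<49$, \eqref{3.4} follows from \eqref{3.3}. \hfill$\Box$

\subsection{Proof of Theorem~\ref{th:cap}}

We use the classical first-entrance comparison of hitting probabilities with capacities. Let $a=\beta L$, $Y_t=\ln(\beta_t/\xi_t)$, $Y_0=0$ and $\omega(y)=e^{-y}\one_{\{y\ge0\}}$. Then
\[
\xi_tL_t\one_{\{\xi_t\le\beta_t\}}=a_t\,\omega(Y_t),\qquad
\xi_tL_t\one_{\{\xi_t\le e\beta_t\}}=e\,a_t\,\omega(Y_t+1).
\]
The first payoff is at most the second. By Theorems~\ref{th:main} and~\ref{th:es} it suffices, for arbitrary $L$, to bound the American price of the first from below and that of the second from above by multiples of $\cC(a)$.

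The increment $Y_t-Y_s$ is independent of $\cF_s$ and normal. Its variance is $\Delta=\|\theta\|_t^2-\|\theta\|_s^2$, and its mean has modulus at most $|z_\alpha|\sqrt\Delta$. Hence, with $\delta=\varphi(|z_\alpha|+1)$, for all $y$
\begin{equation}\label{4.15}
\P(Y_t-Y_s\in[y,y+1])\le\sqrt2\,g(s,t),\qquad\P(Y_t-Y_s\in[0,1])\ge\delta\,g(s,t).
\end{equation}

For the lower bound take dates and weights as in \eqref{3.5}. Let $\tau$ be the first of these dates with $Y_{t_i}\in[0,1]$, on the event $\Omega_0$ that there is one, and $\tau=T$ otherwise. Conditioning at $\tau$, we obtain from \eqref{4.15}
\[
\delta\sum_iw_i\,g(0,t_i)\le\sum_iw_i\,\P(Y_{t_i}\in[0,1])\le\sqrt2\,\E(a_\tau\one_{\Omega_0})\le\sqrt2\,e\,\E\,a_\tau\omega(Y_\tau).
\]

For the upper bound let $\tau$ take the values $t_1<\dots<t_n$. Define backwards
\[
w_i=\Big(a_{t_i}-\sum_{j>i}w_j\,g(t_i,t_j)\Big)^+ .
\]
Then $\sum_{j\ge i}w_jg(t_i,t_j)\ge a_{t_i}$, with equality if $w_i>0$. Omitting the dates with $w_i=0$, we see that $\sum_iw_ig(0,t_i)\le\cC(a)$. Since $\omega(y+y')\ge\omega(y)\omega(y')$, \eqref{4.15} gives
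\[
\E\big(\omega(Y_t+1)\mid\cF_s\big)\ge\frac\delta e\,g(s,t)\,\omega(Y_s+1),\qquad
\E\,\omega(Y_t+1)\le3\,g(0,t).
\]
Therefore
\[
\E\,a_\tau\omega(Y_\tau+1)\le\E\sum_{j:\,t_j\ge\tau}w_j\,g(\tau,t_j)\,\omega(Y_\tau+1)
\le\frac e\delta\sum_jw_j\,\E\,\omega(Y_{t_j}+1)\le\frac{3e}\delta\,\cC(a).
\]
This proves Theorem~\ref{th:cap}. \hfill$\Box$

\appendix
\section{Appendix}

\subsection{A Technical Lemma}

\begin{lemma}\label{le:max}
Let $0<t\le T$ and $0<a\le\alpha$. Every maximizer of the function $\Sigma_{t,a}$ in \eqref{4.1} is at least $\varrho\beta_t(a)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\alpha\le0.1$, $\varrho=1$, $\eta=e$ and $\kappa=1$;
\item[(ii)] $\alpha<1$, $\varrho\ge1$, $\eta=e\varrho$ and $\kappa=e(1-\alpha)/9$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the indices $t$ and $a$. Suppose that $u<\varrho\beta_t(a)$ is a maximizer. Then $\Sigma'(u)=0$ and $H(u/\varrho)<1-a$.

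(i) Put $\sigma=\|\theta\|_t$, $h=1/\sigma$ and $u=e^{\sigma w-\sigma^2/2}$. The two conditions read
\begin{equation}\label{A.1}
\Phi(w)<1-a=\Phi(w-h)+h\varphi(w).
\end{equation}
If $w\ge h/2$, then $\varphi\ge\varphi(w)$ on $[w-h,w]$, which contradicts \eqref{A.1}. So $w<h/2$, that is $u<e^{(1-\sigma^2)/2}$. Now \eqref{A.1} gives
\[
0.9\le\Phi(-h/2)+h/\sqrt{2\pi}.
\]
The right side increases in $h$ and is less than $0.885$ at $h=\sqrt3$. Hence $\sigma^2<1/3$.

We have $\E(1-\xi)^+=\Phi(\sigma/2)-\Phi(-\sigma/2)\le\sigma/\sqrt{2\pi}$ and $\E(\xi\one_{\{\xi>u\}})=\Phi(\sigma-w)$. Since $u<e$, it follows that
\begin{equation}\label{A.2}
\Sigma(e)-\Sigma(u)\ge0.9\,e-\Big(0.9\,u+\Phi(\sigma-w)+\frac{e\sigma}{\sqrt{2\pi}}\Big).
\end{equation}
In the three cases $w\le0$, $0<w\le\sigma$ and $w>\sigma$, the sum $0.9\,u+\Phi(\sigma-w)$ is at most
\[
0.9\,e^{-\sigma^2/2}+1,\qquad0.9\,e^{\sigma^2/2}+\Phi(\sigma),\qquad0.9\,e^{(1-\sigma^2)/2}+\tfrac12,
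\]
respectively. After adding $e\sigma/\sqrt{2\pi}$, each of these bounds increases in $\sigma\in(0,1/\sqrt3]$, because $0.9\sqrt{e/3}<e/\sqrt{2\pi}$. At $\sigma=1/\sqrt3$ the resulting values are less than $2.39$, $2.41$ and $2.39$. As $0.9\,e>2.44$, \eqref{A.2} gives $\Sigma(e)>\Sigma(u)$, a contradiction.

(ii) As $\Phi$ is log-concave, $\ln H(v)$ is a concave function of $\ln v$. Let $s>0$ be its slope at $v=u/\varrho$. Then
\[
H(v/\eta)<(1-a)\Big(\frac v{eu}\Big)^s\quad\text{for all }v>0,
\qquad\text{and}\qquad uH'(u)\le\frac{uH'(u)}{H(u)}\le s .
\]
Since $\kappa\le(1-a)e/9$, we obtain
\[
0=\Sigma'(u)>(1-a)\big(1-e^{-s}-es/9\big).
\]
With $1-e^{-s}\ge s/(1+s)$ this gives $1/(1+s)<e/9$. Consequently,
\begin{align*}
\Sigma(eu)-\Sigma(u)&=(1-a)(e-1)u-\int_u^{eu}H(v/\eta)\,\dd v-\kappa\,\E\big(\xi\one_{\{u<\xi\le eu\}}\big)\\
&\ge(1-a)\,u\Big(e-1-\frac e{1+s}-\frac{e^2}9\Big)>(1-a)\,u\Big(e-1-\frac{2e^2}9\Big)>0 .
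\end{align*}
This is again a contradiction.
\end{proof}

\subsection{Superhedging without Regularity in Time}

The following is the classical hedging theorem for American claims (see \cite[Chapter 2]{KS}). We include a proof because our payoffs need not be regular in time.

\begin{lemma}\label{le:hedge}
Let $c\ge0$ be progressively measurable, and let $G_t\ge0$ be $\cF_t$-measurable for each $0<t\le T$. Put $R_t=\int_0^t\xi_sc_s\,\dd s+\xi_tG_t$. If $\sup_{\tau\in\cT}\E R_\tau\le x<\infty$, there is a plan $(X,c)$ with endowment $x$ such that $X_t\ge G_t$ a.s. for every $0<t\le T$.
\end{lemma}

\begin{proof}
The variables $\E(R_\tau\mid\cF_t)$, with $\tau\in\cT$ and $\tau\ge t$, form an upward directed family. Their essential supremum $S_t$ is therefore a non-negative supermartingale with $\E S_t\le x$. For $t<T$ let $\bar S_t$ be its right limit along the rationals, and let $\bar S_T=S_T$. Then $\bar S$ is a c\`adl\`ag supermartingale with $\bar S_0\le x$ and $\bar S_s\ge\E(R_t\mid\cF_s)$ for $s<t$.

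By the Doob--Meyer decomposition there is a local martingale $M\ge\bar S$ with $M_0=x$. In the Brownian filtration $M$ is continuous and $\cF_{t-}=\cF_t$. Letting $s\uparrow t$ we obtain $M_t\ge R_t$ a.s. for every $t>0$.

The process $X_t=\xi_t^{-1}(M_t-\int_0^t\xi_sc_s\,\dd s)$ is continuous and satisfies $X_t\ge G_t\ge0$ a.s. for every $t>0$. Hence it is non-negative. By the martingale representation theorem it satisfies \eqref{2.2}, and thus \eqref{2.1}, for some $\psi$.
\end{proof}

\end{document}
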